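\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}\def\E{{\bf E}}
\def\F{{\bf F}}\def\G{{\bf G}}\def\I{{\bf I}}\def\K{{\bf K}}\def\M{{\bf M}}
\def\Q{{\bf Q}}\def\U{{\bf U}}\def\V{{\bf V}}\def\W{{\bf W}}\def\X{{\bf X}}
\def\Y{{\bf Y}}\def\Z{{\bf Z}}\def\0{{\bf 0}}
\def\ee{{\bf e}}\def\g{{\bf g}}\def\uu{{\bf u}}\def\vv{{\bf v}}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}
\def\Lam{\boldsymbol{\Lambda}}
\def\RB{{\mathbb R}}\def\EB{{\mathbb E}}\def\PB{{\mathbb P}}\def\OM{{\mathcal O}}
\def\range{\mathrm{range}}\def\diag{\mathrm{diag}}

\title{A Short Proof of the Gap-Independent Bounds for the\\ Block Lanczos Method and the Randomized Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

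\begin{document}
\maketitle

\begin{abstract}
Block Lanczos and power iterations give accurate low-rank approximations even when the spectrum has no gap. Wang, Zhang, \& Zhang (2015) stated that a Gaussian block of size $p$ yields a rank $k$ approximation with squared spectral error $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$, and that a warm start needs a number of iterations independent of the dimension. This paper derives these bounds from one estimate of a Rayleigh quotient, which replaces their convergence theorem and its five matrix lemmas. Their analysis of the random start relies on a false principal angle bound. We avoid that bound and recover the stated iteration count, constants included, with the square of the stated failure probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

A low-rank approximation of a large matrix $\M\in\RB^{m\times n}$ is commonly computed by applying $\M\M^T$ repeatedly to a block $\X$ of $p$ vectors. The power method keeps the last iterate, and the block Lanczos method keeps all of them. From a Gaussian start, and for any spectrum, the squared spectral error $(1+\epsilon)\sigma_{k+1}^2$ is reached after $\OM(\epsilon^{-1}\log n)$ power iterations \cite{hmt,bdm} or $\OM(\epsilon^{-1/2}\log n)$ Lanczos iterations \cite{mm}.

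Wang, Zhang, \& Zhang \cite{wzz} sharpened the error to $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$ and added a bound for warm starts. Their proof, like the later one of Tropp \& Webber \cite{tw}, has two stages. It first bounds the error of approximating a polynomial of the matrix, and then transfers that bound to the matrix itself.

Both stages can be skipped. The squared error is the largest value of $\y^T\M\M^T\y$ over unit vectors $\y$ orthogonal to the sketch. In a suitable basis of the sketch, orthogonality expresses the leading coordinates of $\y$ through the trailing ones, and the bound follows at once. The contributions are as follows.
\begin{itemize}
\item We prove one short convergence theorem that covers both methods and both kinds of start. Its only matrix inequality is $\|\F^T\y\|_2\le\|\F\|_2\|\y\|_2$. The warm-start bound and the two $\OM(\log n)$ bounds follow in a few lines each.
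\item We prove the random-start bound with the explicit constants of \cite{wzz}. The initialization theorem used there is false, so this part needs a different construction.
\end{itemize}

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:main} states the theorems and compares the proof with earlier ones. Section~\ref{sec:init} treats the starting block, and Section~\ref{sec:conv} treats convergence. The appendices prove the two preliminary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elementary Matrix Algebra}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\M\in\RB^{m\times n}$, with $\sigma_i=0$ for $i>N=\min\{m,n\}$. The best rank $k$ approximation $\M_k$ satisfies $\|\M-\M_k\|_2=\sigma_{k+1}$. Write
\[
\A=\M\M^T=\U\,\diag(\lambda_1,\dots,\lambda_m)\,\U^T,\qquad \lambda_i=\sigma_i^2,
\]
where $\U=[\U_k,\U_{-k}]$ is orthogonal and $\U_k$ has $k$ columns. For $\X\in\RB^{m\times p}$ of full column rank, $\tan\theta_k(\U_k,\X)\le\beta$ means that
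\begin{equation}\label{eq:angle}
\|\U_{-k}^T\X\w\|_2\le\beta\,\|\U_k^T\X\w\|_2
\end{equation}
for all $\w$ in some $k$ dimensional subspace of $\RB^p$. If $\C$ has $m$ rows and fewer than $m$ columns, then
\begin{equation}\label{eq:rayleigh}
\|\M-\C\C^\dag\M\|_2^2=\max\big\{\y^T\A\y:\ \|\y\|_2=1,\ \C^T\y=\0\big\},
\end{equation}
because $\I_m-\C\C^\dag$ is the orthogonal projector onto the null space of $\C^T$.

\subsection{Chebyshev Polynomials}

We call a polynomial $\phi$ a \emph{filter} if $\phi(0)=0$, $\phi(1)=1$, $|\phi|\le1$ on $[0,1]$, and $\phi$ is convex on $[1,\infty)$. Every monomial $x^t$ with $t\ge1$ is a filter. Faster growth comes from the Chebyshev polynomials $T_{2s-1}$ of odd degree, as in \cite{mm,tw}.

\begin{lemma}\label{lem:cheb}
For every integer $s\ge1$, the function $\phi_s(x)=\sqrt{x}\,T_{2s-1}(\sqrt{x})$ is a filter of degree $s$, and $\phi_s(x)/x^s$ is nondecreasing on $[1,\infty)$. For $0<\epsilon\le1$,
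\[
\phi_s(1+\epsilon)\ \ge\ \sqrt{1+\epsilon}\,\max\Big\{1,\ 2^{\frac54(2s-1)\sqrt\epsilon-1}\Big\}.
\]
\end{lemma}

\subsection{Gaussian Matrices}

The two facts below are needed only for the explicit constants of the random start. First, a standard Gaussian matrix $\G\in\RB^{a\times b}$ satisfies \cite[Theorem II.13]{ds}
\begin{equation}\label{eq:norm}
\PB\big\{\|\G\|_2>\sqrt a+\sqrt b+u\big\}\le e^{-u^2/2}\qquad(u>0).
\end{equation}
The second is a variant of \cite[Proposition 3.1]{bc}.

\begin{lemma}\label{lem:gauss}
Let $r,s\ge1$, and let $\Y\in\RB^{r\times(r+s)}$ have independent Gaussian rows, each with covariance $\succeq\I_{r+s}$. Then $\Y$ has rank $r$ almost surely, and for all $\xi>0$,
\[
\PB\big\{\|\Y^\dag\|_2>\xi\,e\sqrt{r+s}/s\big\}\le\xi^{-s}.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Gap-Independent Bounds}

Throughout, $1\le k\le p\le\min\{m,n\}$, the iteration counts $d$ and $t$ are positive integers, and $0<\epsilon\le1$. No range of $\epsilon$ is written in \cite{wzz}. One is needed, since the formulas for $d$ turn negative for large $\epsilon$, and we adopt the customary one. The first theorem is \cite[Theorem 3.1]{wzz}.

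\begin{theorem}[Block Lanczos]\label{thm:lanczos}
Let $\M\in\RB^{m\times n}$, let $\X\in\RB^{m\times p}$ have full column rank, let $k<p$, and put $\K=[\X,\A\X,\dots,\A^d\X]$.
\begin{itemize}
\item {\bf (Random Start)} Suppose that $\X$ is standard Gaussian, $0<\alpha<\sqrt p-\sqrt k$, and
\[
d\ge\sqrt{\frac2\epsilon}\Big(\frac52+\log_2\frac\beta\epsilon\Big),
\qquad\text{where}\quad
\beta=\frac{\sqrt{n-p}+\sqrt p+\alpha}{\sqrt p-\sqrt k-\alpha}.
\]
With probability at least $1-2e^{-\alpha^2/2}$, some $\C\in\RB^{m\times k}$ with $\range(\C)\subset\range(\K)$ satisfies
\begin{equation}\label{eq:goal}
\|\M-\C\C^\dag\M\|_2^2\le\|\M-\M_k\|_2^2+\epsilon\|\M-\M_p\|_2^2.
\end{equation}
In fact the failure probability is at most $4e^{-\alpha^2}$.
\item {\bf (Warm Start)} Suppose that $\tan\theta_k(\U_k,\X)\le\beta$ for some $\beta>0$, and
\[
d\ge\sqrt{\frac2\epsilon}\Big(2+\log_2\frac\beta\epsilon\Big).
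\]
Then some $\C\in\RB^{m\times k}$ with $\range(\C)\subset\range(\K)$ satisfies
\[
\|\M-\C\C^\dag\M\|_2^2\le(1+\epsilon)\|\M-\M_k\|_2^2.
\]
\end{itemize}
\end{theorem}

The second theorem is \cite[Theorem 3.2]{wzz} with explicit constants. It also gives the Lanczos count $\OM(\epsilon^{-1/2}\log n)$ with no $\log(1/\epsilon)$ term.

\begin{theorem}[Power Method]\label{thm:power}
Let $\X\in\RB^{m\times p}$ be standard Gaussian, $k\le p$, and $0<\delta<1$. If $t\ge\epsilon^{-1}\log_2(n^2/\delta)$, then with probability at least $1-\delta$ some $\C\in\RB^{m\times k}$ with $\range(\C)\subset\range(\A^t\X)$ satisfies \eqref{eq:goal}. The same holds with $\K$ in place of $\A^t\X$ if $d\ge\epsilon^{-1/2}\log_2(2n^2/\delta)$.
\end{theorem}

\subsection{Comparisons to the Existing Proofs}\label{sec:compare}

{\bf Convergence.} The convergence theorem of \cite{wzz} rests on five lemmas. Lemmas C.1, C.3, and C.5 there extend the structural bound of \cite{bdm} and apply it to a polynomial of $\A$. Lemmas B.1 and B.2 return to $\M$ through the semidefinite order, the matrix Pythagorean inequality, and a case distinction. Theorem~\ref{thm:conv} below does the work of all of them.

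The closest later proof we know is that of Tropp \& Webber \cite[Section 9]{tw}. They apply their randomized SVD bound to a filtered matrix and transfer it by supporting lines, extending a convexity argument of \cite{hmt}. The use of convexity comes from these works. Here it is applied to the coordinates of a single vector, so no randomized SVD bound is needed, and the rank constraint needs no separate argument. Separating the eigenvalues at a threshold just above $\sigma_{k+1}^2$ is an idea of Musco \& Musco \cite{mm}. Cancelling the coordinates $k+1,\dots,p$ of the starting block is done in \cite{gu,wzz}.

{\bf Initialization.} Let the columns of $\Z$ span the null space of rows $k+1,\dots,p$ of $\U^T\X$. Theorem 4.1 of \cite{wzz} asserts that $\tan\theta_k(\U_k,\X\Z)\le\beta$ with probability at least $1-2e^{-\alpha^2/2}$. Its proof uses $\|\G\w\|_2\ge\sigma_k(\G)\|\w\|_2$ for a $k\times p$ matrix $\G$, which fails when $k<p$.

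The assertion itself is false. Take $k=1$, $m=n=2p$, and $\alpha=\sqrt p/2$. As $p\to\infty$, we have $\beta\to5$ and the claimed probability tends to one. But $\Z$ is independent of the remaining rows, so the tangent is distributed as $\chi_p/|g|$, with $g$ standard normal and $\chi_p$ an independent chi variable. This ratio tends to infinity in probability.

Theorem~\ref{thm:init} is our replacement. It is longer than the invalid argument, and we know of no earlier valid proof of the random-start bound with its stated constants. It treats $[\X,\A\X]$ as the starting block, a device from the analysis of small block sizes \cite{ygl,mmm,cemmr}. It removes a group of eigenvectors with a linear matrix polynomial, as in the work of Shao \cite{shao}. We apply this factor to at most $p/2$ rows, which keeps it well conditioned outside an event of exponentially small probability.

\section{Analysis of Initialization}\label{sec:init}

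\subsection{A Normal Form}\label{sec:normal}

Replacing $\M$ and $\X$ by $\U^T\M$ and $\U^T\X$ changes neither the hypotheses nor the conclusions, so we take $\A=\diag(\lambda_1,\dots,\lambda_m)$. Put $j=k$ for a warm start and $j=p$ for a random start. In every case the target error is
\[
\tau=\lambda_{k+1}+\epsilon\lambda_{j+1}.
\]
The first $j$ rows of $\X$ have rank $j$. For a random start this holds almost surely. For a warm start it follows from \eqref{eq:angle} and the injectivity of $\X$.

If $\lambda_{j+1}=0$, it follows that $\range(\A^s\X)=\range(\A)$ for all $s\ge1$, and the first $k$ columns of $\A$ form an optimal $\C$. Otherwise we scale $\M$ so that
\[
\lambda_{j+1}=1,\qquad \mu:=\lambda_{k+1}\ge1,\qquad \tau=\mu+\epsilon.
\]
Let $r\le k$ be the number of eigenvalues greater than $\tau$. If $r=0$, then $\C=\0$ suffices, so we assume $r\ge1$. We will find a matrix $\C$ with $r$ columns, which can be padded with zero columns. These conventions hold through Section~\ref{sec:conv}.

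For $\rho>0$, we call $\W\in\RB^{m\times r}$ a \emph{$\rho$-start} if
\[
\W=\begin{bmatrix}\I_r\\ \0\\ \F\\ *\end{bmatrix}
\begin{array}{l}\text{rows }1,\dots,r\\ \text{rows }r+1,\dots,j\\ \text{rows }j+1,\dots,N\\ \text{rows }N+1,\dots,m\end{array}
\qquad\text{with}\quad\|\F\|_2\le\rho.
\]
The last block is arbitrary.

\begin{lemma}\label{lem:start}
\emph{(i)} For a warm start, $\range(\X)$ contains the columns of a $\beta$-start.

\emph{(ii)} For a random start, $\range(\X)$ contains the columns of an $(n^2/\delta)$-start with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
(i) The matrix $\U_k^T\X$ maps the subspace in \eqref{eq:angle} bijectively onto $\RB^k$. Let $\w_i$ be the preimage of the coordinate vector $\ee_i$, and take $\W=\X[\w_1,\dots,\w_r]$. Then \eqref{eq:angle} gives $\|\F\|_2\le\beta$.

(ii) Let $\G$ consist of the first $p$ rows of $\X$, and take $\W=\X\G^{-1}[\ee_1,\dots,\ee_r]$. The number $1/\|\G^{-1}\ee_i\|_2$ is the distance from row $i$ of $\G$ to the span of the other rows, so it is distributed as $|g|$ with $g$ standard normal. Hence $\|\F\ee_i\|_2$ is distributed as $\chi_{N-p}/|g|$, with independent numerator and denominator. Since $\PB\{|g|<u\}\le u$ and $\EB\chi_{N-p}\le\sqrt n$, this ratio exceeds $n^{3/2}/\delta$ with probability at most $\delta/n$. A union bound over the $r\le n$ columns gives $\|\F\|_2\le\|\F\|_F\le n^2/\delta$ with probability at least $1-\delta$.
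\end{proof}

\subsection{Random Initialization with Explicit Constants}

Lemma~\ref{lem:start}(ii) spends all the oversampling on creating zero rows. It therefore inverts a square Gaussian matrix, whose inverse has heavy tails. The next theorem uses one multiplication by $\A$ to cancel half of the rows $k+1,\dots,p$ without losing any columns.

\begin{theorem}\label{thm:init}
Under the random-start hypotheses of Theorem~\ref{thm:lanczos}, with probability at least $1-4e^{-\alpha^2}$ the range of $[\X,\A\X]$ contains the columns of a $\rho$-start with $\rho=43.2\,\mu\beta^2/\epsilon$.
\end{theorem}

\begin{proof}
(1) \emph{Construction.} Let $\ell=\lceil(p-k)/2\rceil$, so that $1\le\ell\le p-k$ and $\ell\le p/2$. Denote the rows of $\X$ by $\x_i^T$. Let $\X_2$ consist of rows $p-\ell+1,\dots,p$, and let $\X_3$ consist of rows $p+1,\dots,N$. With $\Q$ an orthonormal basis of the null space of $\X_2$, define the $p\times p$ matrices
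\[
\V=\big[\X_2^\dag,\ \Q/\|\X_2\|_2\big],\qquad
\D=\diag(\lambda_{p-\ell+1},\dots,\lambda_p,0,\dots,0).
\]
Then $\X_2\V=[\I_\ell,\0]$. The two blocks of $\V$ have orthogonal ranges, so the singular values of $\V$ lie between $1/\|\X_2\|_2$ and $\|\X_2^\dag\|_2$. The entries of $\D$ lie in $[0,\mu]$. Put
\[
\B=\A\X\V-\X\V\D,\qquad\text{whose $i$th row is}\quad\x_i^T\V(\lambda_i\I_p-\D).
\]
Rows $p-\ell+1,\dots,p$ of $\B$ vanish because $\X_2\V=[\I_\ell,\0]$.

Rows $r+1,\dots,p-\ell$ of $\B$ have a common null space of dimension at least $r+\ell$. Choose $\Z\in\RB^{p\times(r+\ell)}$ with orthonormal columns in it. Both $\Q$ and $\Z$ are taken to be measurable functions of $\x_{r+1},\dots,\x_p$ alone. Let $\Y$ consist of the first $r$ rows of $\B\Z$, and set
\[
\W=\B\Z\Y^\dag.
\]

(2) \emph{The norm of $\F$.} For $i\le r$ we have $\lambda_i\I_p-\D\succeq\epsilon\I_p$, so all singular values of $\V(\lambda_i\I_p-\D)\Z$ are at least $\epsilon/\|\X_2\|_2$. Conditionally on $\x_{r+1},\dots,\x_p$, the matrix $\widetilde\Y=\epsilon^{-1}\|\X_2\|_2\Y$ therefore has independent Gaussian rows with covariances $\succeq\I_{r+\ell}$. In particular $\Y\Y^\dag=\I_r$ almost surely, and $\W$ has the required block form.

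With $\Lam_3=\diag(\lambda_{p+1},\dots,\lambda_N)$, rows $p+1,\dots,N$ of $\B$ form the matrix
\[
\big(\Lam_3-\tfrac\mu2\I\big)\X_3\V-\X_3\V\big(\D-\tfrac\mu2\I\big).
\]
Both diagonal factors have norm at most $\mu/2$. Consequently
\begin{equation}\label{eq:F}
\|\F\|_2\le\mu\|\X_3\V\|_2\|\Y^\dag\|_2
\le\frac\mu\epsilon\,\|\X_3\|_2\,\|\X_2\|_2\,\|\X_2^\dag\|_2\,\|\widetilde\Y^\dag\|_2.
\end{equation}

(3) \emph{The four factors.} Put $\Delta=\sqrt p-\sqrt k$, $a=\sqrt{n-p}+\sqrt p+\alpha$, and $b=\Delta-\alpha$, so that $\beta=a/b$. Let $\xi=\Delta/b$. Integrating $1/(1-x)\ge4x$ over $[0,\alpha/\Delta]$ gives $\ln\xi\ge2\alpha^2/\Delta^2$. Since $2\ell\ge p-k\ge\Delta^2$, we have $\xi^{-s}\le e^{-\alpha^2}$ for all $s\ge\ell$.

Apply \eqref{eq:norm} with $u=\sqrt2\alpha$, and Lemma~\ref{lem:gauss} with $s=p-\ell$ and $s=\ell$. Each of the following lines fails with probability at most $e^{-\alpha^2}$:
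\begin{align*}
\|\X_3\|_2&\le\sqrt{n-p}+\sqrt p+\sqrt2\alpha\le\frac{1+\sqrt2}{2}\,a,\\
\|\X_2\|_2&\le\sqrt{p/2}+\sqrt p+\sqrt2\alpha\le\frac{1+\sqrt2}{\sqrt2}\,a,\\
\|\X_2^\dag\|_2&\le\frac{\xi e\sqrt p}{p-\ell}\le\frac{2\xi e}{\sqrt p}\le\frac{2e}{b},\\
\|\widetilde\Y^\dag\|_2&\le\frac{\xi e\sqrt{k+\ell}}{\ell}\le\frac{\xi e\sqrt{2(p+k)}}{p-k}\le\frac{\sqrt2\,e}{b}.
\end{align*}
The first line uses $\alpha\le\sqrt p$. The last uses that $\sqrt{k+\ell}/\ell$ decreases in $\ell$ and that $\sqrt{p+k}\le\sqrt p+\sqrt k$. The product of the four bounds is $(1+\sqrt2)^2e^2\beta^2<43.2\,\beta^2$, and \eqref{eq:F} completes the proof.
\end{proof}

\section{Gap-Independent Convergence Bounds}\label{sec:conv}

\subsection{One Bound for Every Filter}

\begin{theorem}\label{thm:conv}
Let $\W$ be a $\rho$-start and let $\phi$ be a filter with $\phi(\tau)\ge1+\rho/2$. Then $\C=\phi(\A)\W$ satisfies $\|\M-\C\C^\dag\M\|_2^2\le\tau$.
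\end{theorem}

\begin{proof}
For $x\ge\tau$, convexity places $\phi(x)$ above the line through $(1,1)$ and $(\tau,\phi(\tau))$. Together with the AM--GM inequality, this gives
\begin{equation}\label{eq:scalar}
\phi(x)\ \ge\ \frac\rho2\cdot\frac{(x-\tau)+(\tau-1)}{\tau-1}\ \ge\ \rho\sqrt{\frac{x-\tau}{\tau-1}}.
\end{equation}
Let $\C^T\y=\0$. Since $\phi(0)=0$, this equation reads
\[
\big(\phi(\lambda_i)y_i\big)_{i\le r}=-\F^T\big(\phi(\lambda_i)y_i\big)_{j<i\le N}.
\]
Using \eqref{eq:scalar}, then $\|\F\|_2\le\rho$ and $|\phi|\le1$ on $[0,1]$, we obtain
\[
\sum_{i\le r}(\lambda_i-\tau)y_i^2
\ \le\ \frac{\tau-1}{\rho^2}\sum_{i\le r}\phi(\lambda_i)^2y_i^2
\ \le\ (\tau-1)\sum_{i>j}y_i^2
\ \le\ \sum_{i>r}(\tau-\lambda_i)y_i^2.
\]
The last step holds because $\lambda_i\le\tau$ for $i>r$ and $\lambda_i\le1$ for $i>j$. Thus $\y^T\A\y\le\tau\|\y\|_2^2$, and \eqref{eq:rayleigh} gives the claim.
\end{proof}

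To prove the main theorems, it remains to check $\phi(\tau)\ge1+\rho/2$ in each case.

\subsection{The Block Lanczos Method}

\begin{proof}[Proof of Theorem~\ref{thm:lanczos}]
(1) \emph{Warm start.} Take $\W$ from Lemma~\ref{lem:start}(i) and $\phi=\phi_d$, so that $\range(\C)\subset\range(\K)$. Here $\tau=1+\epsilon$ and $\rho=\beta$. Since $\frac54(2d-1)\sqrt\epsilon\ge d\sqrt{\epsilon/2}\ge2+\log_2(\beta/\epsilon)$, Lemma~\ref{lem:cheb} gives
\[
\phi_d(\tau)\ge(1+\epsilon/4)\max\{1,\,2\beta/\epsilon\}\ge1+\beta/2.
\]

(2) \emph{Random start.} Take $\W$ from Theorem~\ref{thm:init} and $\phi=\phi_{d-1}$, so that again $\range(\C)\subset\range(\K)$. Since $\beta\ge1\ge\epsilon$, we have $d\ge4$. As $\frac52\sqrt2\ge\frac72$,
\[
\frac54(2d-3)\sqrt\epsilon\ \ge\ \frac72\Big(\frac52+\log_2\frac\beta\epsilon\Big)-\frac{15}4\ =\ 5+\frac72\log_2\frac\beta\epsilon.
\]
Lemma~\ref{lem:cheb} and $1+\epsilon\ge2\epsilon$ now give $\phi(1+\epsilon)\ge16\sqrt{2\epsilon}\,(\beta/\epsilon)^{7/2}\ge22.6\,\beta^2/\epsilon$. By the monotonicity in the same lemma,
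\[
\frac{\phi(\tau)}{\phi(1+\epsilon)}\ge\Big(\frac{\mu+\epsilon}{1+\epsilon}\Big)^2\ge\Big(\frac{\mu+1}2\Big)^2\ge\mu.
\]
Hence $\phi(\tau)\ge22.6\,\mu\beta^2/\epsilon\ge1+21.6\,\mu\beta^2/\epsilon=1+\rho/2$. The failure probability is at most $\min\{1,4e^{-\alpha^2}\}\le2e^{-\alpha^2/2}$.
\end{proof}

\subsection{The Power Method}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Take $\W$ from Lemma~\ref{lem:start}(ii), with $\rho=n^2/\delta$. Since $\lambda_{p+1}>0$, we have $n\ge2$, and so $\rho\ge1+\rho/2$. For the power method take $\phi(x)=x^t$, which satisfies $\phi(\tau)\ge(1+\epsilon)^t\ge2^{\epsilon t}\ge\rho$. For the block Lanczos method take $\phi=\phi_d$, which satisfies $\phi(\tau)\ge\phi(1+\epsilon)\ge2^{d\sqrt\epsilon-1}\ge\rho$ by Lemma~\ref{lem:cheb}.
\end{proof}

\section{Conclusions and Discussions}

The gap-independent bounds of \cite{wzz} all reduce to the scalar condition $\phi(\tau)\ge1+\rho/2$. The method determines the filter $\phi$, and the starting block determines $\rho$. The warm-start bound and the $\OM(\log n)$ bounds need only Lemmas~\ref{lem:cheb} and \ref{lem:start} and Theorem~\ref{thm:conv}. The explicit random-start bound also holds as stated, once one iteration is spent on preparing the starting block.

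As in \cite{wzz}, the theorems assert that a good matrix $\C$ exists in the computed subspace, and the constructions serve only the analysis. The gap-dependent bounds in \cite[Section 6]{wzz} also invoke the false initialization theorem, and we make no claim about their constants.

\appendix

\section{Proof of Lemma~\ref{lem:cheb}}

The polynomial $T_{2s-1}$ is odd, has all its roots in $(-1,1)$, is bounded by one in absolute value on $[-1,1]$, and equals one at $1$. Hence $\phi_s(0)=0$, $\phi_s(1)=1$, $|\phi_s|\le1$ on $[0,1]$, and
\[
\phi_s(x)=c\prod_{i=1}^s(x-z_i)\qquad\text{with } c>0 \text{ and } z_i\in[0,1).
\]
This product is convex on $[1,\infty)$, and $c\prod_i(1-z_i/x)$ is nondecreasing there.

With $\eta=\operatorname{arsinh}\sqrt\epsilon$ we have $\phi_s(1+\epsilon)=\sqrt{1+\epsilon}\,\cosh((2s-1)\eta)$. Concavity of $\operatorname{arsinh}$ on $[0,1]$ gives $\eta\ge\sqrt\epsilon\ln(1+\sqrt2)\ge\frac54\sqrt\epsilon\ln2$. The bound follows from $\cosh u\ge\max\{1,e^u/2\}$. \qed

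\section{Proof of Lemma~\ref{lem:gauss}}

We test $\Y^\dag$ on a random vector, following \cite{sst,bc}. The matrix $\Y$ is distributed as $\G+\E$, with $\G$ standard Gaussian and $\E$ independent of $\G$. We condition on $\E$. Since $\Y$ has a density, it has full rank almost surely. Let $c_s=\EB\chi_1^s$. The formula $\EB\chi_\nu^q=2^{q/2}\Gamma(\frac{\nu+q}2)/\Gamma(\frac\nu2)$ shows that $\EB\chi_{s+1}^{-s}=1/c_s$.

The number $1/\|\Y^\dag\ee_1\|_2$ is the distance from the first row of $\Y$ to the span of the others. Given those rows, it is the length of a shifted standard Gaussian vector in $\RB^{s+1}$. This length stochastically dominates $\chi_{s+1}$: rotate the shift onto one axis and use $\PB\{|g+h|\le u\}\le\PB\{|g|\le u\}$. An orthogonal transformation on the left preserves the form $\G+\E$, so
\[
\EB\|\Y^\dag\uu\|_2^s\le1/c_s\qquad\text{for every unit vector }\uu\in\RB^r.
\]
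Let $\g\in\RB^r$ be an independent standard Gaussian vector, and let $\vv$ be a top right singular vector of $\Y^\dag$. Then $\|\Y^\dag\g\|_2\ge\|\Y^\dag\|_2\,|\vv^T\g|$, and therefore
\[
c_s\,\EB\|\Y^\dag\|_2^s\le\EB\|\Y^\dag\g\|_2^s\le\EB\chi_r^s/c_s.
\]
The Cauchy--Schwarz and AM--GM inequalities give
\[
\EB\chi_r^s\le\big(r(r+2)\cdots(r+2s-2)\big)^{1/2}\le(r+s)^{s/2}.
\]
Also $c_s\ge(s/e)^{s/2}$. This holds for $c_1=\sqrt{2/\pi}$ and $c_2=1$. When $s$ increases by two, the logarithm of the left side increases by $\ln(s+1)$, and that of the right side by $\frac12\int_s^{s+2}\ln x\,dx\le\ln(s+1)$.

Thus $\EB\|\Y^\dag\|_2^s\le(e\sqrt{r+s}/s)^s$, and Markov's inequality finishes the proof. \qed

\end{document}
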